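\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}

\begin{document}

\title{Universal Joint Image Clustering and Registration when the Transformation Group is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal registration algorithms need no knowledge of the prior or the channels, but they search over a known group of transformations. We study joint clustering and registration when the group is unknown too. There are at most $(\log n)^2$ images of $n$ pixels, divided in comparable shares among a fixed number of i.i.d.\ scenes. Each image passes independently through its own nonsingular memoryless channel and is permuted by a uniform element of a group with orbits of polynomial size. For commutative groups that act without fixed pixels, we establish a sharp threshold. If the multiinformation of the aligned images exceeds $(1+\eta)\log n$ per pixel, a universal algorithm finds the clusters and registers every pair within a cluster on all but a vanishing fraction of pixels. Below $(1-\eta)\log n$, no algorithm can guarantee a positive fraction, even given the clusters and channels. We then show that $O(\log n)$ images determine such a group, and the registration, exactly. Finally, for noncommutative groups of polynomial order and a known number of scenes, we show that $O(\log n)$ images suffice to cluster and register all but any fixed fraction of the images and pixels.
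\end{abstract}

\section{Introduction}

Imagine a stack of pictures taken through a bundle of optical fibers that were tied together in no particular order. The pictures show a few scenes, the bundle moved between exposures, and the illumination changed. Nobody recorded which fiber lies next to which. Can the pictures still be sorted by scene and aligned?

Information-theoretic analyses of registration begin with a list $\Pi$ of allowed transformations and ask which member best aligns the images. Raman and Varshney \cite{RV} developed this program for joint clustering and registration. Their algorithms are \emph{universal}, in that they use neither the prior nor the channel. They do use $\Pi$, which is assumed to be a known commutative group of pixel permutations. For the fiber bundle this is exactly what is missing, since a shift of the scene moves the recorded pixels in an unknown way.

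Without $\Pi$ the problem looks hopeless, particularly when the scene has independent pixels. No single image then says anything about which pixels are neighbors. A pair of images is of little use either, since pixels of equal value can be matched in a vast number of ways.

We show that logarithmically many images suffice, and we find the exact constant for unknown translation groups. The algorithm uses only the fact that the transformations commute. If $\pi_j$ is the transformation of image $j$ and $t$ is any pixel, then pixel $\pi_k(t)$ of image $j$ and pixel $\pi_j(t)$ of image $k$ show the same point of the scene. The array of images against pixels therefore hides square submatrices that are symmetric up to noise. Higher-order versions of these patterns can be identified down to the information-theoretic limit.

\subsection{Prior Work}

Mutual information is a standard registration criterion \cite{VW}. Its error probability has been analyzed for cyclic delays \cite{SZM} and for more general permutations \cite{RV,RV2}. Multireference alignment has a well-developed theory of sample complexity \cite{APS,RBO}. In these analyses the group is given.

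Learning the geometry from data has mostly been studied by experiment. Examples include recovering a pixel layout from correlations between neighbors \cite{LeRoux}, fitting commutative groups to image pairs \cite{CW}, and training a translation action on scrambled signals \cite{EO}. The recovery theorems we know of assume other kinds of data: entire noiseless orbits \cite{MV,BS}, error-prone samples of the group elements themselves \cite{BK}, or labeled examples together with a known ambient group \cite{STJJ}. We observe only polylogarithmically many unlabeled, noisy points from orbits of polynomial size.

Thresholds at which an information measure equals a multiple of $\log n$ are familiar in database alignment \cite{CMK,SGE} and multi-view matching \cite{WH}, and our converse adapts that line of argument. There the records are independent, and all the tables to be matched are observed. Here there is a single table, which must be matched against a structure that is not given.

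The closest model is shotgun assembly \cite{MR} on groups \cite{RBM}, because the $m$ values recorded at one pixel form a read of the scene. The identifiability theorem of \cite{RBM} takes the group and the read shape as known, assumes no noise, and needs reads that overlap in order $\log n$ sites. In our commutative setting the group and the shape are unknown, the reads are noisy, and two reads overlap in at most two sites. We borrow from work on random jigsaw puzzles \cite{BFM,Mar} the strategy of certifying small local assemblies by a first-moment bound.

\subsection{Our Contributions}

Our model has a fixed number of i.i.d.\ scenes, clusters of comparable size, independent nonsingular channels, $m\le(\log n)^2$ images, and orbits of size at least $n^\beta$. Let $J$ be the sum, over the images, of the mutual information between an image pixel and the scene pixel it shows. Up to a bounded term, $J$ is the multiinformation of the aligned images.

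We first show that if $J\le(1-\eta)\log n$, then no algorithm registers a positive fraction of the pixels once the pixel labels have been scrambled (Thm.~\ref{thm:converse}).

Our main result is the matching achievability theorem for commutative groups that act without fixed pixels (Thm.~\ref{thm:main}). If $J\ge(1+\eta)\log n$, one algorithm finds the correct clustering and registers every pair in a cluster on $n-o(n)$ pixels. It is not told the group, its isomorphism type, the prior, the channels, or the number of scenes. For noiseless uniform binary scenes the threshold is $\log_2 n$ images.

These two results quantify the thesis of \cite{RV} that images should be processed jointly. Registering in pairs, or in blocks of bounded size, fails completely. Registering each cluster separately is also wasteful, even if the clusters are revealed. With $\ell$ equally informative clusters it needs $\ell$ times as many images, because images of different scenes help to register one another.

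For the same groups, we then show that $O(\log n)$ images recover every correspondence and the group itself exactly (Thm.~\ref{thm:exact}). Finally, for arbitrary groups of polynomial order and a known number of scenes, $O(\log n)$ images achieve any fixed accuracy (Thm.~\ref{thm:general}). These last two results are order-optimal, but we do not determine their constants.

\section{Model}

We follow \cite{RV}, with two main differences: the group is hidden, and the channels are nonsingular and act independently. Logarithms are natural.

\subsection{Image and Noise}

Fix integers $r\ge2$ and $\ell\ge1$, a pmf $P_R$ of full support on $[r]$, a compact set $\calW$ of nonsingular $r\times r$ stochastic matrices, and constants $\beta,\gamma,\eta>0$. Everything else may vary with $n$. Implicit constants depend only on the fixed data, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.

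The scenes $\bfR^{(1)},\dots,\bfR^{(\ell)}$ are independent with law $P_R^{\otimes n}$. We call their coordinates \emph{sites}. There are $2\le m\le(\log n)^2$ images, and image $j$ shows scene $c(j)$. The images of one scene form a \emph{cluster}, and each of the $\ell$ clusters has at least $\gamma m$ members.

Image $j$ has its own channel $W_j\in\calW$. Given the scenes, the values $Z_v^j\sim W_j(\cdot\,|\,R_v^{(c(j))})$ are independent. Thus the vectors $Z_v=(Z_v^1,\dots,Z_v^m)$ are i.i.d.\ over the sites $v$. Let $Z$ be a generic copy, $Q$ its law, $Q_D$ the marginal on $D\subseteq[m]$, $Q_{jk}$ the law of $(Z^j,Z^k)$, and $p_j$ the law of $Z^j$.

The multiinformation of a set $D$ and the cluster information \cite{RV} of a partition $P$ are
\[
I_M(D)=\sum_{j\in D}H(Z^j)-H(Z^D),\qquad I_C^{(P)}=\sum_{D\in P}I_M(D).
\]
Put
\begin{equation}
I_j=I\big(Z_v^j;R_v^{(c(j))}\big),\qquad J=\sum_{j=1}^m I_j .
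\end{equation}
Conditional independence gives $I_M([m])=J-I(Z_v;R_v^{(1)},\dots,R_v^{(\ell)})$. So $J$ and $I_M([m])$ differ by at most $\ell\log r$.

If $j\ne k$ share a cluster, then $Q_{jk}=W_j^{\top}\mathrm{diag}(P_R)W_k$ has rank $r$ and is not a product law. By compactness there is a constant $\lambda>0$ such that, for all such pairs,
\begin{equation}\label{eq:pair}
I(Z^j;Z^k)\ge\lambda,\qquad \|Q_{jk}-p_j\otimes p_k\|_2^2\ge\lambda,
\end{equation}
and such that, for all $j$, $x$ and $a\ne a'$,
\begin{equation}\label{eq:single}
p_j(x)\ge\lambda,\qquad I_j\ge\lambda,\qquad \sum_{y}\sqrt{W_j(y|a)W_j(y|a')}\le1-\lambda .
\end{equation}

\subsection{Image Transformations}

Let $\Pi$ be a group of permutations of $[n]$ whose orbits all have at least $n^\beta$ points. The transformations $\pi_1,\dots,\pi_m$ are independent and uniform on $\Pi$, and independent of the scenes and noise. We observe
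\[
X_i^{(j)}=Z^j_{\pi_j(i)},\qquad i\in[n],\ j\in[m],
\]
and say that pixel $i$ of image $j$ \emph{reads} site $\pi_j(i)$.

Some further restriction on $\Pi$ is needed. If $\Pi$ contains all permutations, then pixels of equal value in an image are exchangeable, and no number of images helps.

\begin{defn}
The group $\Pi$ is a \emph{translation group} if it is commutative and no element other than the identity fixes a pixel.
\end{defn}

Every transitive commutative group is a translation group. In particular, this covers the shifts of a discrete torus of any dimension and shape, under any labeling of its pixels.

\begin{defn}
A point $u$ is \emph{simple} for permutations $\tau_1,\dots,\tau_m$ if $\tau_1(u),\dots,\tau_m(u)$ are distinct.
\end{defn}

A given point fails to be simple for $\pi_1,\dots,\pi_m$ with probability at most $m^2n^{-\beta}$.

\subsection{Performance Metrics}

Only relative transformations can be identified. The \emph{correspondence} from image $j$ to image $k$ is $\sigma_{jk}=\pi_k^{-1}\pi_j$, so that pixel $i$ of image $j$ and pixel $\sigma_{jk}(i)$ of image $k$ read the same site. For maps $f,g$ on $[n]$, let $d(f,g)$ be the fraction of points at which they differ.

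\begin{defn}
An algorithm that outputs a partition $\hat P$ of $[m]$ and maps $\hat\sigma_{jk}:[n]\to[n]$ is \emph{almost exact} if, w.h.p., $\hat P$ is the correct clustering and $\max d(\hat\sigma_{jk},\sigma_{jk})=o(1)$. The maximum is over all pairs $j\neq k$ in a common cluster. The algorithm is \emph{exact} if, in addition, this maximum is zero w.h.p.
\end{defn}

We use McDiarmid's inequality \cite{McD} repeatedly. If $F$ is a function of independent variables, and changing variable $v$ changes $F$ by at most $b_v$, then each of the events $F-\E F\ge x$ and $F-\E F\le-x$ has probability at most $\exp(-2x^2/\sum_vb_v^2)$.

\section{Necessary Conditions}

The lower bound holds even when the labeling of the pixels is the only thing unknown about the group.

\begin{theorem}\label{thm:converse}
Let $\Pi_0$ be any group whose orbits have at least $n^\beta$ points, and let $\Pi=\rho^{-1}\Pi_0\rho$ for a uniformly random permutation $\rho$. Suppose $J\le(1-\eta)\log n$. Then, for any $j\ne k$, every estimate satisfies $\E\, d(\hat\sigma_{jk},\sigma_{jk})\to1$. This holds even if the estimator knows $\Pi_0$, $P_R$, the channels, and the clustering.
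\end{theorem}

\begin{IEEEproof}
Take $(j,k)=(1,2)$ and drop these subscripts. Write $\pi_j=\rho^{-1}\tau_j\rho$ and $\bar\bfR^{(a)}=\bfR^{(a)}\circ\rho^{-1}$. Reveal to the estimator the collection $\Omega$ of all $\tau_j$ and $\bar\bfR^{(a)}$, and include in $\Omega$ any randomness it uses. Then $\Omega$ is independent of $\rho$. Given $(\rho,\Omega)$, the $X_i^{(j)}$ are independent outputs of $W_j$ with inputs $\bar R^{(c(j))}_{\tau_j\rho(i)}$. Hence $I(\rho;\bfX\,|\,\Omega)\le nJ$, and
\begin{equation}\label{eq:entlow}
H(\rho\,|\,\bfX,\Omega)\ge n\kappa-n,\qquad\text{where }\kappa=\log n-J\ge\eta\log n .
\end{equation}

Fix $\epsilon>0$ and define
\[
\imath(i,u)=\sum_{j}\log\frac{W_j\big(X_i^{(j)}\,\big|\,\bar R^{(c(j))}_{\tau_j(u)}\big)}{p_j(X_i^{(j)})} .
\]
Let $L_i$ be the set of points $u$ that are simple for $(\tau_j)$ and satisfy $\imath(i,u)\ge J-\epsilon\log n$.

Condition on $\rho$ and the $\tau_j$. If $\rho(i)$ is simple, then $\imath(i,\rho(i))$ has mean $J$ and is a sum of $m\le J/\lambda$ independent terms of bounded variance. By Chebyshev's inequality, $\rho(i)\in L_i$ w.h.p. At most $m^2$ points $u$ have $\tau_j(u)=\tau_k\rho(i)$ for some $j,k$. Every other simple $u$ has $\E e^{\imath(i,u)}=1$, so $\E|L_i|\le m^2+e^\kappa n^\epsilon$. Call $i$ \emph{typical} if $\rho(i)\in L_i$ and $|L_i|\le e^\kappa n^{2\epsilon}$. The expected number of atypical pixels is then $o(n)$.

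Let $E=\{i:\hat\sigma(i)=\sigma(i)\ne i\}$. Properly coloring the nontrivial cycles of $\sigma$ with three colors gives $E'\subseteq E$ with $|E'|\ge|E|/3$ and $\sigma(E')\cap E'=\emptyset$.

Given $(\bfX,\Omega)$, we describe $\rho$ as follows. First give $E'$ and the set of atypical pixels, using $2n$ bits. For $i\notin\hat\sigma(E')$, give $\rho(i)$ by its index in $L_i$ if $i$ is typical, and in full otherwise. The remaining values follow from $\rho(\hat\sigma(i))=\tau_2^{-1}\tau_1\rho(i)$ for $i\in E'$. Therefore
\[
H(\rho\,|\,\bfX,\Omega)\le(n-\E|E'|)(\kappa+2\epsilon\log n)+o(n\log n).
\]
With \eqref{eq:entlow}, this gives $\E|E|\le(6\epsilon/\eta+o(1))n$. Since $\epsilon$ is arbitrary and $\sigma$ has at most $n^{1-\beta}$ fixed points in expectation, the theorem follows.
\end{IEEEproof}

Conjugates of translation groups are translation groups, so below the threshold every algorithm fails on some translation group. The proof does not use the cluster sizes. It therefore also applies to an estimator that sees only a subset $D$ of the images, with $\sum_{j\in D}I_j$ in place of $J$. This proves the claims in the introduction about pairs, blocks, and separate clusters.

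\section{Clustering and Registration with an Unknown Translation Group}

In this section $\Pi$ is a translation group and $J\ge(1+\eta)\log n$. In particular, $\log n=O(m)$.

\subsection{Achievable Scheme}

Fix any integer sequence $h=h(m)\to\infty$ with $h\le\log m$. Let $\calA$ be the family of $h$-subsets of $[m]$, called \emph{slots}, and let $\calB$ be the family of $(h+1)$-subsets, called \emph{cells}. Put $N=|\calA|$, so that $|\calB|=N(m-h)/(h+1)$. Then $N=n^{o(1)}$, and $N$ grows faster than every power of $m$.

\begin{defn}
A \emph{frame} is an injective map $\phi:\calA\to[n]$. For $j\notin A$, the \emph{entry} $(A,j)$ is pixel $\phi(A)$ of image $j$. It belongs to slot $A$ and to cell $A\cup\{j\}$. The vector of entries in cell $B$ is
\[
X_B^\phi=\big(X^{(j)}_{\phi(B\setminus j)}\big)_{j\in B}.
\]
\end{defn}

For a pixel $t$, let $\phi_t(A)=(\prod_{k\in A}\pi_k)(t)$. By commutativity, all entries in a cell $B$ of $\phi_t$ read the single site $(\prod_{k\in B}\pi_k)(t)$. We call the $\phi_t$ \emph{true frames}, and we look for them by maximizing an estimate of the multiinformation within cells.

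Let $\Theta$ be the set of laws on $[r]^m$ of the form
\[
\theta(x)=\sum_{a=1}^m\omega(a)\prod_{j=1}^mV_j(x_j|a),
\]
where $\omega$ and the $V_j(\cdot|a)$ are pmfs whose values are positive multiples of $m^{-2}$. Then $\log|\Theta|=O(m^2\log m)$. Let $\theta_D$ denote the marginal on $D$, and let $\hat p_j$ be the histogram of image $j$. The \emph{score} of a frame is
\begin{equation}
S(\phi)=\max_{\theta\in\Theta}\sum_{B\in\calB}\log\frac{\theta_B(X_B^\phi)}{\prod_{j\in B}\hat p_j\big(X^{(j)}_{\phi(B\setminus j)}\big)} .
\end{equation}

For maps $\phi,\psi:\calA\to[n]$, let $\hat Q_{jk}(\phi,\psi)$ be the joint type of the $N$ pairs $(X^{(j)}_{\phi(A)},X^{(k)}_{\psi(A)})$, and let $\hat I_{jk}(\phi,\psi)$ be its mutual information. Alg.~\ref{alg:main} lists the frames of nearly maximal score. It then uses them as patches, which it matches between images by mutual information.

\begin{algorithm}[t]
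\caption{Clustering and Registration by Frames}\label{alg:main}
\begin{algorithmic}
\STATE $\calL\leftarrow\{\text{frames }\phi:\ S(\phi)\ge\max_\psi S(\psi)-Nm/h^3\}$
\FORALL{$j\ne k$}
\STATE $\hat I^*_{jk}\leftarrow\max_{\phi,\psi\in\calL}\hat I_{jk}(\phi,\psi)$
\STATE $\calM_{jk}\leftarrow\{(\phi,\psi)\in\calL^2:\ \hat I_{jk}(\phi,\psi)\ge\hat I^*_{jk}-h^{-1/2}\}$
\WHILE{some $(\phi,\psi)\in\calM_{jk}$ has a slot $A$ with $\hat\sigma_{jk}(\phi(A))$ undefined}
\STATE Take the pair with the most such slots, and set $\hat\sigma_{jk}(\phi(A))\leftarrow\psi(A)$ for each of them
\ENDWHILE
\STATE Define any remaining values of $\hat\sigma_{jk}$ arbitrarily
\ENDFOR
\STATE $\hat P\leftarrow$ components of the graph that joins $j$ and $k$ when $\hat I^*_{jk}>h^{-1/2}$
\end{algorithmic}
\end{algorithm}

\subsection{Generic Translations}

The entries of a wrong frame can read the same sites many times over, so they are not independent. We first bound these coincidences.

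For the analysis only, choose a base point in each orbit and identify $[n]$ with the abelian group $G=\Pi\times\mathbb{Z}_{n/|\Pi|}$. Then $\pi_j(u)=u+s_j$, where the $s_j$ are independent and uniform on the subgroup $\Pi$. With $s_A=\sum_{k\in A}s_k$, we have $\phi_t(A)=t+s_A$. For $T\subseteq G$, let
\[
e_T(v)=|\{(u,j)\in T\times[m]:u+s_j=v\}| .
\]

\begin{lemma}\label{lem:generic}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] The sums $s_D$ with $|D|\le h+1$ are distinct.
\item[(b)] For $u\ne u'$, at most two pairs $(j,k)$ satisfy $u+s_j=u'+s_k$.
\item[(c)] If $|T|\le N$, then $\sum_ve_T(v)^2\le16h^2m^{5/4}|T|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider relations $\pm s_{j_1}\pm\dots\pm s_{j_k}=0$ with $k\le8h$ in which some index occurs exactly once. Each holds with probability $1/|\Pi|\le n^{-\beta}$, and there are at most $8h(2m)^{8h}=n^{o(1)}$ of them. So w.h.p.\ none holds, which gives (a).

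In (b), any solution has $j\ne k$. A second solution $(j',k')$ gives $s_j-s_k-s_{j'}+s_{k'}=0$, and hence $\{j',k'\}=\{j,k\}$.

For (c) we use a moment argument in the style of Rudin \cite{Rudin}. For a uniformly random character $\chi$ of $G$, let $f=|\sum_{u\in T}\chi(u)|^2$ and $g=|\sum_j\chi(s_j)|^2$. Put $q=4h$. Then $\E g^q$ counts the solutions of $s_{j_1}+\dots+s_{j_q}=s_{k_1}+\dots+s_{k_q}$. Every solution uses at most $q$ distinct indices, so $\E g^q\le m^qq^{2q}$. Also $\E f=|T|$ and $f\le|T|^2$. Parseval's identity and H\"older's inequality give
\[
\sum_ve_T(v)^2=\E[fg]\le(\E f)^{1-1/q}(\E[fg^q])^{1/q}\le q^2m|T|^{1+1/q}.
\]
Finally, $|T|^{1/q}\le m^{h/q}=m^{1/4}$.
\end{IEEEproof}

From now on we condition on translations with these properties. By (a), every $\phi_t$ is injective, and its cells read distinct sites.

\subsection{Error Analysis}

Given a frame $\phi$, join two slots if an entry of one and an entry of the other read the same site. A slot is \emph{loose} if its connected component has fewer than $\sqrt m$ slots, and \emph{tied} otherwise. Let $w(\phi)$ be the number of loose slots. For a cell $B$, let
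\[
T_B=\{j\in B:B\setminus j\text{ is tied}\},
\]
and let $P_B$ partition $T_B$ according to the site read by the entry $(B\setminus j,j)$. None of these objects depends on the pixel values. Put $S^*=\sum_{B\in\calB}I_M(B)$.

The first lemma says that optimizing over a loose slot gains at most $\log n$, and that tied slots are too constrained to gain anything significant.

\begin{lemma}\label{lem:score}
W.h.p., for all frames $\phi$ and all $t\in G$,
\begin{align}
S(\phi)&\le\sum_{B\in\calB}I_C^{(P_B)}+w(\phi)\log n+O(Nm^{0.9}),\label{eq:upper}\\
S(\phi_t)&\ge S^*-O(Nm^{0.9}).\label{eq:lower}
\end{align}
\end{lemma}

\begin{IEEEproof}
W.h.p.\ $|\log(\hat p_j(x)/p_j(x))|\le n^{-1/3}$ for all $j$ and $x$. Replacing $\hat p_j$ by $p_j$ then changes every score by at most $N$, and we make this replacement. For $\theta\in\Theta$, $D\subseteq B$ and $x=X_B^\phi$, write
\[
\Lambda_B(D)=\log\frac{\theta_D(x_D)}{\prod_{j\in D}p_j(x_j)} .
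\]
For large $m$, we have $|\Lambda_B(D)|\le b$, where $b=2(h+1)\log m$.

Call the restriction of $\phi$ to its tied slots the \emph{core} of $\phi$. To describe a core, choose a rooted spanning tree in each tied component. For each slot, say that it is loose, or that it is a root, or give its parent and the pair $(j,k)$ for which its pixel differs from the parent's by $s_j-s_k$. Then give the pixels of the at most $N/\sqrt m$ roots. Hence the number of pairs $(\text{core},\theta)$ is at most $e^\Gamma$, where
\[
\Gamma=N\log(2+Nm^2)+\frac{N\log n}{\sqrt m}+\log|\Theta|=O(N\sqrt m).
\]
We now bound $\sum_B\Lambda_B(B)$ by adding the entries in three stages.

\emph{Tied entries.} The sum $\sum_B\Lambda_B(T_B)$ depends on $\phi$ only through its core. The tied entries of $B$ have law $\bigotimes_{D\in P_B}Q_D$, so nonnegativity of divergence gives $\E\Lambda_B(T_B)\le I_C^{(P_B)}$. Changing $Z_v$ changes the sum by at most $2b\,e_T(v)$, where $T$ is the range of the core. By McDiarmid's inequality and Lem.~\ref{lem:generic}(c), the sum exceeds its mean by $Nm^{0.9}$ with probability at most
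\[
\exp\Big(-\frac{Nm^{0.55}}{32b^2h^2}\Big)=o(e^{-\Gamma}).
\]
So w.h.p.\ this happens for no core and no $\theta$.

\emph{Fresh entries.} Call an entry of a loose slot \emph{fresh} if no other entry of the frame reads its site. Let $F_B\subseteq B$ index the fresh entries of $B$. Given the tied entries, the fresh entries are independent with laws $p_j$. Therefore
\[
\E\exp\sum_B\big[\Lambda_B(T_B\cup F_B)-\Lambda_B(T_B)\big]=1 .
\]
By Markov's inequality, the sum in the exponent exceeds $w\log n+\Gamma+N$ with probability at most $n^{-w}e^{-\Gamma-N}$, where $w=w(\phi)$. A core determines $w$ and belongs to at most $n^w$ frames. The union of these events over all frames and all $\theta$ thus has probability at most $e^{-N}$.

\emph{Other entries.} Entries of the same slot read distinct sites. By injectivity and Lem.~\ref{lem:generic}(b), a loose slot therefore has at most $2\sqrt m$ entries that are not fresh. Adding one entry raises $\Lambda_B$ by at most $\log(1/\lambda)$, so together these entries add $O(N\sqrt m)$. This proves \eqref{eq:upper}.

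For \eqref{eq:lower}, note that $Q$ is a mixture of $r^\ell$ product laws with fixed positive weights. Pad it with zero weights to $m$ components, and in each pmf round all values except a largest one up to positive multiples of $m^{-2}$. This gives $\theta\in\Theta$ with $\theta\ge(1-O(1/m))Q$. For this $\theta$ and a true frame, the $\Lambda_B(B)$ are independent with means at least $I_M(B)-O(1/m)$. Their sum falls $Nm^{0.9}$ below its mean with probability at most $\exp(-Nm^{0.8}/(2b^2))=o(1/n)$. A union bound over $t$ completes the proof.
\end{IEEEproof}

Call a cell \emph{broken} if it contains two entries that come from images in the same cluster and read different sites. Let $\mathrm{br}(\phi)$ be the number of broken cells. The next lemma is where the threshold enters: a loose slot forfeits about $J$ and regains only $\log n$.

\begin{lemma}\label{lem:deficit}
Let $\lambda'=\eta\lambda/(2+2\eta)$. Uniformly over frames,
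\[
\sum_BI_C^{(P_B)}+w(\phi)\log n\le S^*-\lambda'\,\mathrm{br}(\phi)+o(Nm/h^3).
\]
\end{lemma}

\begin{IEEEproof}
Split $I_M(B)-I_C^{(P_B)}$ into $I_M(T_B)-I_C^{(P_B)}$ and $I_M(B)-I_M(T_B)$.

The first part equals $\sum_{D\in P_B}H(Z^D)-H(Z^{T_B})$, an unnormalized partition information. It is nonnegative, and it is at least $I(Z^j;Z^k)$ whenever $j$ and $k$ lie in different parts of $P_B$. At most $wm$ cells have $T_B\ne B$. So \eqref{eq:pair} gives
\begin{equation}\label{eq:part1}
\sum_B\big[I_M(T_B)-I_C^{(P_B)}\big]\ge\lambda\,(\mathrm{br}(\phi)-wm)^+ .
\end{equation}

For the second part, order $B$ in any way and let $B_{<j}$ be the set of predecessors of $j$. Adding the elements of $B\setminus T_B$ in this order, the chain rule gives
\[
I_M(B)-I_M(T_B)=\sum_{j\in B\setminus T_B}I(Z^j;Z^{T_B\cup B_{<j}})\ge\sum_{j\in B\setminus T_B}I(Z^j;Z^{B_{<j}}).
\]
As in the Shapley value \cite{Shapley}, let $\xi(A,j)$ be the average of $I(Z^j;Z^{B_{<j}})$ over all orders of $B=A\cup\{j\}$. Then
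\begin{equation}\label{eq:part2}
\sum_B\big[I_M(B)-I_M(T_B)\big]-w\log n\ge\sum_{A\text{ loose}}\Big[\sum_{j\notin A}\xi(A,j)-\log n\Big].
\end{equation}

Call a slot \emph{balanced} if it contains at least $\gamma h/2$ images of every cluster. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, at most $\ell e^{-\gamma^2h/2}N$ slots are unbalanced.

Let $R$ be the scene pixel behind $Z^j$. For $D\not\ni j$, the Markov chain $Z^j-R-Z^D$ gives $I(Z^j;Z^D)\ge I_j-H(R|Z^D)$. If $D$ contains $a$ images from the cluster of $j$, then by \eqref{eq:single} the maximum likelihood estimate of $R$ from these images errs with probability at most $r(1-\lambda)^a$. By Fano's inequality, $H(R|Z^D)\to0$ uniformly as $a\to\infty$.

In a random order of $A\cup\{j\}$, the number of predecessors of $j$ from its own cluster $C$ is uniform on $\{0,\dots,|A\cap C|\}$. Hence $\xi(A,j)\ge I_j-o(1)$ for balanced $A$. Since $J\ge(1+\eta)\log n$ and $J\ge\lambda m$, the bracket on the right of \eqref{eq:part2} is then at least
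\[
J-\log n-o(m)\ge\lambda'm .
\]
For an unbalanced slot it is at least $-\log n\geq\lambda'm-O(m)$. So the right side of \eqref{eq:part2} is at least $\lambda'wm-O(Nme^{-\gamma^2h/2})$. Adding \eqref{eq:part1} and using $\lambda'\le\lambda$ proves the lemma.
\end{IEEEproof}

We next describe the frames that have few broken cells. The \emph{profile} of a slot records how many of its images lie in each cluster. There are at most $\nu=(h+1)^\ell$ profiles. A map $\psi:\calA\to G$ is \emph{piecewise true} if $\psi(A)-s_A$ depends only on the profile of $A$.

\begin{lemma}\label{lem:rigid}
If $\mathrm{br}(\phi)\le\epsilon|\calB|$, then $\phi$ agrees with a piecewise true map outside a fraction $O(h\epsilon+h^2/m)$ of the slots.
\end{lemma}

\begin{IEEEproof}
Let $t(A)=\phi(A)-s_A$. The entry $(B\setminus j,j)$ reads the site $t(B\setminus j)+s_B$. So $B$ is broken whenever $t(B\setminus j)\ne t(B\setminus k)$ for some $j,k\in B$ in a common cluster.

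Draw $h$ independent pairs $(a_i,a_i')$, where $a_i$ is uniform on $[m]$ and $a_i'$ is uniform on the cluster of $a_i$. Each $a_i'$ is then also uniform on $[m]$. Set
\[
A_i=\{a_1',\dots,a_i',a_{i+1},\dots,a_h\},\qquad 0\le i\le h .
\]
The $2h$ indices are distinct except with probability $O(h^2/m)$. When they are distinct, $t(A_{i-1})\ne t(A_i)$ implies that $A_{i-1}\cup A_i$ is a broken cell. This union equals any given cell with probability at most $(h+1)!/(\gamma m^{h+1})\le1/(\gamma|\calB|)$. Hence $t(A_0)=t(A_h)$ except with probability $h\epsilon/\gamma+O(h^2/m)$.

Condition on $|A_0|=|A_h|=h$. Given their common profile, $A_0$ and $A_h$ are independent and uniform among the slots of that profile. The probability that $t(A_0)$ differs from the most frequent value of $t$ on the profile is therefore at most the probability that $t(A_0)\ne t(A_h)$. The law of $A_0$ is within $O(h^2/m)$ of uniform in total variation, so these most frequent values define the required map.
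\end{IEEEproof}

\begin{theorem}\label{thm:main}
If $\Pi$ is a translation group and $J\ge(1+\eta)\log n$, then Alg.~\ref{alg:main} is almost exact.
\end{theorem}

\begin{IEEEproof}
By Lem.~\ref{lem:score} and \ref{lem:deficit}, w.h.p.\ all frames satisfy
\[
S(\phi)\le S^*-\lambda'\,\mathrm{br}(\phi)+o(Nm/h^3),
\]
and all true frames satisfy $S(\phi_t)\ge S^*-o(Nm/h^3)$. Thus $\calL$ contains every true frame, and each member of $\calL$ has $O(Nm/h^3)=O(|\calB|/h^2)$ broken cells. By Lem.~\ref{lem:rigid}, each member of $\calL$ agrees with a piecewise true map outside a fraction $O(1/h)$ of the slots.

Let $g=g_{jk}(\phi,\psi)$ be the fraction of slots with $\psi(A)=\sigma_{jk}(\phi(A))$. We claim that w.h.p., for all $j\ne k$ and all $\phi,\psi\in\calL$,
\begin{equation}\label{eq:type}
\big\|\hat Q_{jk}(\phi,\psi)-gQ_{jk}-(1-g)\,p_j\otimes p_k\big\|_1=O(1/h).
\end{equation}
By the previous paragraph, it suffices to prove this for piecewise true maps. For fixed maps, the mixture in \eqref{eq:type} is the mean of $\hat Q_{jk}(\phi,\psi)$. A piecewise true map takes each value at most $\nu$ times, by Lem.~\ref{lem:generic}(a). So each site affects at most $2\nu$ of the $N$ pairs, and these counts sum to at most $2N$. By McDiarmid's inequality, a coordinate of the type deviates from its mean by $1/h$ with probability at most $2\exp(-N/(2\nu h^2))$. There are at most $r^2m^2n^{2\nu}$ choices of coordinate, images and maps. Since $\nu,h=m^{o(1)}$, $\log n=O(m)$ and $N\ge m^2$, the claim follows.

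Continuity of entropy and convexity of divergence turn \eqref{eq:type} into
\begin{equation}\label{eq:mi}
\hat I_{jk}(\phi,\psi)\le g\,I(Z^j;Z^k)+O(h^{-1}\log h).
\end{equation}
The true pairs $(\phi_t,\phi_{t+s_j-s_k})$ have $g=1$, and for them \eqref{eq:type} also gives the reverse inequality. Hence $\hat I^*_{jk}=I(Z^j;Z^k)+O(h^{-1}\log h)$. This mutual information is zero across clusters and at least $\lambda$ within them, so $\hat P$ is correct.

Now let $j$ and $k$ share a cluster. All true pairs lie in $\calM_{jk}$, and by \eqref{eq:mi} every pair in $\calM_{jk}$ has $1-g=O(h^{-1/2})$. Each pixel lies in the range of exactly $N$ of the $n$ true frames. So, while at least $h^{-1/4}n$ pixels are unassigned, some true frame contains at least $h^{-1/4}N$ of them. Each step of the loop during this phase thus assigns at least $h^{-1/4}N$ pixels, of which $O(h^{-1/2}N)$ are wrong. Fewer than $h^{-1/4}n$ pixels remain afterwards. Hence $d(\hat\sigma_{jk},\sigma_{jk})=O(h^{-1/4})$, simultaneously for all such pairs.
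\end{IEEEproof}

\begin{remark}
The list $\calL$ can be reused. The union bound for \eqref{eq:type} is unaffected by $n^{O(1)}$ further images generated with the same group and prior and with channels in $\calW$. The second stage of Alg.~\ref{alg:main} therefore clusters and registers these too, even if they show new scenes.
\end{remark}

\subsection{Computational Complexity}

There are at most $n^N$ frames, so Alg.~\ref{alg:main} runs in time $\exp((\log n)^{O(h)})$, where $h$ may grow as slowly as we like. This is far less than a search over the $n!$ pixel labelings. It is not polynomial, however, and the convergence guaranteed by our bounds is slow. We make no practical claim for the algorithm.

\section{Exact Registration}

We now turn to the $0$--$1$ loss used in \cite{RV}. Alg.~\ref{alg:main} supplies the clusters and estimates of the pairwise laws. With these in hand, the symmetric submatrices described in the introduction can be found without error.

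Let $f_{jk}=Q_{jk}-p_j\otimes p_k$, viewed as a function on $[r]^2$. For a cluster $C$ and an injective map $\phi:C\to[n]$, define
\[
\Delta_{jk}(\phi)=\langle Q_{jk},f_{jk}\rangle-f_{jk}\big(X^{(j)}_{\phi(k)},X^{(k)}_{\phi(j)}\big),\qquad
\Delta(\phi)=\max_{k\in C}\frac1{|C|}\sum_{j\in C\setminus k}\Delta_{jk}(\phi).
\]
Define $\hat\Delta$ in the same way, replacing $p_j$ by $\hat p_j$ and $Q_{jk}$ by the type of a pair that attains $\hat I^*_{jk}$.

\begin{algorithm}[t]
\caption{Exact Registration}\label{alg:exact}
\begin{algorithmic}
\STATE Run Alg.~\ref{alg:main}
\FORALL{$C\in\hat P$}
\STATE Select the $n$ injective maps $\phi:C\to[n]$ with the smallest $\hat\Delta(\phi)$
\STATE For each selected $\phi$ and all $j\ne k$ in $C$, set $\hat\sigma_{jk}(\phi(k))\leftarrow\phi(j)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
There is a constant $K$ such that, if $\Pi$ is a translation group and $m\ge K\log n$, then Alg.~\ref{alg:exact} is exact. Moreover, w.h.p.\ the correspondences it finds within any one cluster generate $\Pi$.
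\end{theorem}

\begin{IEEEproof}
Take $K\ge(1+\eta)/\lambda$, so that Thm.~\ref{thm:main} applies. Its proof shows that w.h.p.\ the clusters are correct and the estimates of $Q_{jk}$ are uniformly consistent. Thus $\max_\phi|\hat\Delta(\phi)-\Delta(\phi)|=o(1)$, and we may analyze $\Delta$.

Fix $C$ and put $t(k)=\phi(k)-s_k$. The two pixels in $\Delta_{jk}$ read the sites $t(k)+s_j+s_k$ and $t(j)+s_j+s_k$. So $\E\Delta_{jk}=0$ if $t(j)=t(k)$, and $\E\Delta_{jk}=\|f_{jk}\|_2^2\ge\lambda$ otherwise. Each $\Delta_{jk}$ ranges over an interval of length at most $2$.

Suppose first that $t(\cdot)$ is constant. For fixed $k$, the terms $\Delta_{jk}$ read distinct sites and are independent. Hence $\Delta(\phi)>\lambda/8$ with probability at most $me^{-\lambda^2\gamma m/128}$. For large $K$, w.h.p.\ this happens for none of the $n$ such maps.

Otherwise, let $t_0$ be a most frequent value of $t(\cdot)$. Put $U=\{k:t(k)\ne t_0\}$, $w=|U|\ge1$ and $T=\phi(U)$. For each $k\in U$, at least $|C|/2$ indices $j$ have $t(j)\ne t(k)$. So
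\[
F=\sum_{k\in U}\sum_{j\in C\setminus k}\Delta_{jk}
\]
has mean at least $\lambda w|C|/2$, whereas $\Delta(\phi)\le\lambda/4$ implies $F\le\lambda w|C|/4$.

The sites $t_0+s_j+s_k$ with $k\in U$ and $j\in C\setminus U$ are distinct, by Lem.~\ref{lem:generic}(a). Let $e'$ be the indicator of this set of sites. Then site $v$ affects at most $2e_T(v)+e'(v)$ terms of $F$. Lem.~\ref{lem:generic}(b) gives $\sum_ve_T(v)^2\le wm+2w^2\le3wm$, so $\sum_v(2e_T(v)+e'(v))^2\le26wm$. By McDiarmid's inequality,
\[
\mathbb{P}[\Delta(\phi)\le\lambda/4]\le\exp(-\lambda^2\gamma^2wm/832).
\]
At most $n(mn)^w\le n^{3w}$ maps have a given $w$. For large $K$, the sum of these probabilities over all nonconstant $t(\cdot)$ tends to zero.

The selected maps are therefore exactly the maps $\phi(k)=t+s_k$ with $t\in G$, which give $\hat\sigma_{jk}=\sigma_{jk}$.

Finally, for fixed $k$ the differences $s_j-s_k$, $j\in C\setminus k$, are independent and uniform on $\Pi$ under the original law. If they fail to generate $\Pi$, they all lie in the kernel of a nontrivial character. This has probability at most $n2^{1-\gamma m}$, which tends to zero for large $K$.
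\end{IEEEproof}

\section{Noncommutative Groups}

Shifts of a square torus do not commute with its rotations and reflections, so frames do not apply to the full group of its rigid motions. We show that a logarithmic number of images still suffices for any group of polynomial order. Here the number of scenes $\ell$ is taken as known.

\subsection{Achievable Scheme}

Call a tuple $\tau=(\tau_1,\dots,\tau_m)$ of permutations \emph{admissible} if it satisfies two conditions. First, it lies in a group of order at most $\exp(\log^2n)$ whose orbits all have at least $\log^5n$ points. Second, all but $n/\log n$ points are simple for it. Let $\calT$ contain one admissible tuple from each class under simultaneous conjugation.

\begin{lemma}\label{lem:count}
$|\calT|=e^{o(n)}$.
\end{lemma}

\begin{IEEEproof}
Up to isomorphism, there are $\exp(O(\log^3x))$ groups of order at most $x$ \cite{Pyber}. Take $x=\exp(\log^2n)$. Each subgroup of such a group is generated by at most $\log_2x$ elements, so there are $\exp(O(\log^4n))$ subgroups. An action is determined up to conjugation by one stabilizer for each of its at most $n/\log^5n$ orbits. This leaves $\exp(O(n/\log n))$ actions, each containing at most $x^m\le\exp(\log^4n)$ tuples.
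\end{IEEEproof}

A \emph{candidate} consists of $\tau\in\calT$, a permutation $\rho$, labels $\hat c:[m]\to[\ell]$, and scenes $\hat\bfR^{(1)},\dots,\hat\bfR^{(\ell)}\in[r]^n$. It predicts the noiseless images $\hat Y_i^{(j)}=\hat R^{(\hat c(j))}_{\tau_j\rho(i)}$. The estimator chooses a candidate that maximizes
\begin{equation}\label{eq:general}
\sum_{j=1}^m\hat I\big(\bfX^{(j)};\hat\bfY^{(j)}\big),
\end{equation}
where $\hat I$ is empirical mutual information. It clusters by $\hat c$ and outputs $\hat\sigma_{jk}=\rho^{-1}\tau_k^{-1}\tau_j\rho$.

\subsection{Error Analysis}

A direct union bound cannot exclude wrong candidates. There are $n!$ choices of $\rho$, while the scenes contain only $O(n)$ random symbols. We show instead that a successful $\rho$ can be approximately rebuilt from a short sketch, in the spirit of the fingerprint method of \cite{KW}.

\begin{theorem}\label{thm:general}
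Let $|\Pi|\le n^\alpha$ for a fixed $\alpha$. For every $\delta\in(0,1)$ there is a constant $K$ such that, if $m\ge K\log n$, the estimator \eqref{eq:general} has the following property w.h.p. There is a set of at least $(1-\delta)m$ images on which its clustering is correct, and any two of these images in a common cluster satisfy $d(\hat\sigma_{jk},\sigma_{jk})\le\delta$.
\end{theorem}

\begin{IEEEproof}
Let $Y_i^{(j)}=R^{(c(j))}_{\pi_j(i)}$ and $\mu=(1-\max_aP_R(a))/4$. We choose $\zeta$ small given $\delta$, then $\epsilon$ small, then $K$ large. W.h.p.\ $(\pi_j)$ is admissible, in which case some candidate predicts $\bfY$.

\emph{Step 1: w.h.p.\ there are maps $f_j:[r]\to[r]$ such that the maximizer satisfies $Y_i^{(j)}=f_j(\hat Y_i^{(j)})$ for all but $\epsilon nm$ pairs $(i,j)$.}
Condition on $\bfY$ and fix a candidate. For each $j$, let $(\hat Y,Y)$ follow the joint type of $(\hat\bfY^{(j)},\bfY^{(j)})$, and let $X$ be the output of $W_j$ with input $Y$. The joint type of $(\hat\bfY^{(j)},\bfX^{(j)})$ has the law of $(\hat Y,X)$ as its mean. The sum over $j$ of its $\ell_1$ deviations has mean $O(m/\sqrt n)$, and one pixel changes this sum by at most $2/n$. So the sum exceeds $2\epsilon_1m$ with probability at most $e^{-\epsilon_1^2nm/2}$. There are at most $n^{2n}$ candidates. With $\epsilon_1=\sqrt{6/K}$, w.h.p.\ this happens for none of them.

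The maximizer does at least as well as the truth. By uniform continuity, the average over $j$ of
\[
I(X;Y)-I(X;\hat Y)=I(X;Y|\hat Y)
\]
is therefore arbitrarily small for large $K$. Since $W_j$ has distinct rows, $I(X;Y|\hat Y)$ vanishes only if $Y$ is a function of $\hat Y$. Compactness and Markov's inequality give the claim.

\emph{Step 2: w.h.p., for all $i\ne i'$, at least $\mu m$ indices $j$ have $Y_i^{(j)}\ne Y_{i'}^{(j)}$.}
Call $j$ \emph{new} if $\pi_j(i)\notin\{\pi_k(i),\pi_k(i'):k<j\}$. Fewer than $m/2$ indices are new with probability at most $2^m(2mn^{-\beta})^{m/2}$. Given the transformations, reveal $Y_{i'}^{(j)}$ and then $Y_i^{(j)}$, for $j=1,\dots,m$. At a new index, the two differ with conditional probability at least $4\mu$. With $m/2$ new indices, the Chernoff bound gives fewer than $\mu m$ differences with probability at most $e^{-\mu m/4}$. A union bound over $(i,i')$ gives the claim.

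\emph{Step 3: sketches.}
Regard the $\pi_j$ and the true labels as fixed. A \emph{sketch} specifies $\tau\in\calT$, labels $\hat c$, maps $f_j$, two sets $U,U'\subseteq[n]$ of size at most $2\zeta n$, values for the true scenes on $U$, and values for the candidate scenes on $U'$. By Lem.~\ref{lem:count}, for small $\zeta$ there are at most $e^{\mu^2\delta^2n/4}$ possible sketches. A sketch determines
\[
D(i,u)=\big|\big\{j:\ \pi_j(i)\in U,\ \tau_j(u)\in U',\ R^{(c(j))}_{\pi_j(i)}\ne f_j\big(\hat R^{(\hat c(j))}_{\tau_j(u)}\big)\big\}\big| .
\]
Send each $u$ to the pixel $i$ that minimizes $D(i,u)$ among those simple for $(\pi_j)$. Let $\chi$ be a permutation nearest to this map in the distance $d$, and put $g_{jk}=\chi\tau_k^{-1}\tau_j\chi^{-1}$. Ties are broken by a fixed rule.

We show that, on the events of Steps 1 and 2, some sketch nearly reproduces the maximizer. Let $x=\zeta^2\mu m/4$. Call $u$ \emph{good} if $u$ is simple for $\tau$, the pixel $i=\rho^{-1}(u)$ is simple for $(\pi_j)$, and $Y_i^{(j)}\ne f_j(\hat Y_i^{(j)})$ for at most $x$ indices $j$. By Step 1, at most $\epsilon'n$ points are not good, where $\epsilon'=5\epsilon/(\zeta^2\mu)$.

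Put each point in $U$ and in $U'$ independently with probability $\zeta$. For good $u$ we always have $D(\rho^{-1}(u),u)\le x$. For any other simple pixel $i'$, Step 2 shows that $D(i',u)$ is binomial with mean at least $\zeta^2(\mu m-x)\ge3x$. It is at most $x$ with probability at most $e^{-2x/3}\le n^{-3}$. Hence some $U,U'$ of the allowed size send every good $u$ to $\rho^{-1}(u)$. For this sketch, $d(\chi,\rho^{-1})\le2\epsilon'$, and so
\begin{equation}\label{eq:sketch}
d(g_{jk},\hat\sigma_{jk})\le4\epsilon'\qquad\text{for all }j,k .
\end{equation}

\emph{Step 4: no sketch supports a wrong correspondence.}
Fix a possible sketch, images $j\ne k$, and a map $F:[r]\to[r]$. Suppose that $c(j)\ne c(k)$ or $d(g_{jk},\sigma_{jk})>\delta/2$. Then $Y_i^{(j)}$ and $Y^{(k)}_{g_{jk}(i)}$ are independent for at least $\delta n/2$ pixels $i$. So the count
\begin{equation}\label{eq:count}
\big|\big\{i:Y_i^{(j)}\ne F\big(Y^{(k)}_{g_{jk}(i)}\big)\big\}\big|
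\end{equation}
has mean at least $2\mu\delta n$. Each scene symbol affects at most two terms, with at most $2n$ such incidences in total. By McDiarmid's inequality, the count is at most $\mu\delta n$ with probability at most $e^{-\mu^2\delta^2n/2}$. W.h.p.\ this occurs for no sketch, pair, or map.

To finish, call image $j$ \emph{fitted} if $Y_i^{(j)}=f_j(\hat Y_i^{(j)})$ for all but $\sqrt\epsilon\,n$ pixels. All but $\sqrt\epsilon\,m$ images are fitted. W.h.p.\ every symbol has frequency at least $\min_aP_R(a)/2$ in every scene. For small $\epsilon$, the map $f_j$ of a fitted image is therefore a bijection.

Let $j$ and $k$ be fitted, with $\hat c(j)=\hat c(k)$. Then $\hat Y_i^{(j)}=\hat Y^{(k)}_{\hat\sigma_{jk}(i)}$ for all $i$. For the sketch of Step 3 and $F=f_jf_k^{-1}$, the count \eqref{eq:count} is at most $(2\sqrt\epsilon+4\epsilon')n$, which is less than $\mu\delta n$ for small $\epsilon$. Step 4 and \eqref{eq:sketch} now give $c(j)=c(k)$ and $d(\hat\sigma_{jk},\sigma_{jk})\le\delta/2+4\epsilon'\le\delta$.

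Take $\sqrt\epsilon<\min(\gamma,\delta)$, so that every true cluster contains a fitted image. On the fitted images, the estimated partition refines the true one and has at most $\ell$ parts. The two partitions therefore coincide.
\end{IEEEproof}

\section{Conclusion}

For i.i.d.\ scenes seen through independent nonsingular channels, the transformation group need not be known in advance. For translation groups of polynomial size, joint clustering and almost exact registration become possible when the multiinformation of the aligned images passes $\log n$, and below that level registration fails on almost every pixel. A constant factor more images gives the group and the registration exactly. For general groups of polynomial order with large orbits, and a known number of scenes, the same order of images gives any fixed accuracy.

We have not found the sharp constant for exact registration or for noncommutative groups. We also do not know whether logarithmically many images can be registered in polynomial time, or how the threshold changes when the noise is dependent across images.

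\end{document}
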